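# Noiseless Learning with Constant-Depth Neural Networks: Sharp Thresholds via the Width–Norm Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang, Wu and Zhang proved that constant-depth networks with smooth activations learn $W^{s,\infty}([0,1]^d)$ from noisy data at the minimax rate, up to a logarithm. They left open the best accuracy at a prescribed width and weight bound, and the behavior of empirical risk minimization (ERM) without noise. We study both questions for GELU, SiLU and softplus.

For $s>5d/2$, we determine the exact approximation exponent at every depth $L\ge2$, when the weight bound $B$ is any power of the width $M$. We then show that noiseless ERM changes abruptly when $B(MB)^{L-2}$ crosses $n^{1/d}$. Below this threshold, its risk matches the squared approximation error. Above it, the risk is at least of order $1/n$, even when the minimizer is unique.

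The optimal noiseless exponent $2s/d$ can be reached exactly when the width exceeds an explicit power of $n$. At depth $7$, this requires at least $n^{4/3}$ parameters in every dimension. For ReLU, no depth guarantees this exponent once $s>1+d/2$.

## 1 Introduction

Liu et al. (2026) showed that smooth activations can replace depth in nonparametric regression. Their networks have depth $7$, width $M$ and polynomially bounded weights, and approximate the Sobolev ball to accuracy $M^{-2s/d}$. ERM over this class has risk $O(n^{-2s/(2s+d)}\log n)$ under noise of constant variance. The weight bound enters that analysis only through its logarithm, so every sufficiently large power of $M$ works equally well.

In scientific computing, labels are often exact. The optimal squared error then improves to order $n^{-2s/d}$ (see Krieg and Sonnleitner, 2024), and networks with $O(n)$ parameters can represent the target that accurately. This suggests the following question:

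> *For which depths, widths and weight bounds does ERM benefit fully from the absence of noise?*

The answer requires the full trade-off between width and norm, which is left open in Remark 4.3 of Liu et al.

### 1.1 Our Contributions

- **The exact width–norm trade-off.** For $s>5d/2$, the approximation error is $R^{-s+o(1)}$, where the resolution $R$ is the minimum of four explicit quantities (Theorem 4.1).
- **A critical weight bound.** Below it, ERM has no estimation error of polynomial order. Above it, exact minimizers develop spikes in regions without data (Theorem 5.1). The estimator of Liu et al. lies above it.
- **A critical width.** We find the least width at which tuning the weight bound yields the optimal noiseless exponent (Corollary 5.2). At depths $3$ to $9$, the network must have polynomially more parameters than samples.

**The role of depth.** With noise, ReLU networks recover optimal rates by becoming deeper. Without noise, depth cannot provide this guarantee (Proposition 6.1).

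## 2 Related Work

**Approximation results.** The closest results appear in Table 1. They concern depths and weight bounds large enough for all $M^2$ parameters to be effective. Jiao, Wang and Yang (2023) treat ReLU networks under a different, product-norm constraint. For one hidden layer, see Petrushev (1998) and Fu and Wang (2026).

Our construction takes coarse cells and shifted partitions of unity from Kohler and Langer (2021) and Liu et al. Its splitting of frequencies by direction resembles curvelets (Candès and Donoho, 2004). Our lower bound propagates a second-order variation estimate through the layers. Nakhleh and Nowak (2026) use a related estimate for univariate ReLU networks.

| Reference | Activation | Depth | Weight bound | Error | Labels |
|---|---|---|---|---|---|
| Liu et al. (2026) | smooth | $6,7$ | large power of $M$ | $M^{-2s/d}$ | noisy |
| Nagler (2026) | ReLU | depends on $s,d$ | $1$ | $(M^2\log M)^{-s/d}$ | noisy |
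| Li et al. (2026), $s\le1$ | purpose-built | large constant | $B\ge1$ | $(M^2\log(MB))^{-s/d}$ | noisy |
| **This work**, $s>5d/2$ | GELU, SiLU, softplus | every $L\ge2$ | every power of $M$ | $R^{-s+o(1)}$ | exact |

*Table 1: Approximation and learning with bounded weights.*

**Generalization results.** Ding et al. (2026) study uniform convergence of estimators with smooth activations. Our positive learning result uses a sampling inequality in the tradition of Narcowich, Ward and Wendland (2005) and Cohen, Davenport and Leviatan (2013).

Hiding bumps between samples is classical, and Berner, Grohs and Voigtlaender (2023) do so with ReLU networks. To force *every* minimizer to contain a bump, we add an identifiability argument of Sontag (2002). Bubeck and Sellke (2021) show that Lipschitz interpolation of noisy labels requires overparameterization. Our width requirement arises without noise.

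## 3 Preliminaries

**Notations.** Let $\Omega=[0,1]^d$. The symbols $\lesssim$ and $\asymp$ hide factors independent of $M$, $n$ and the target. The operator $\mathbb T$ truncates values to $[-2,2]$.

**The target function class.** Let $\mathcal F_s$ be the unit ball of $W^{s,\infty}(\Omega)$, with continuous representatives. The norm is $\max_{|\alpha|\le s}\|D^\alpha f\|_\infty$. For non-integer $s$, we add the Hölder seminorm of the highest derivatives.

**The neural network model.** The class $\mathcal H=\mathcal H(L,M,B)$ of Liu et al. consists of the scalar functions $g=z_L$, where
$$z_1=W_1x+b_1,\qquad z_{\ell+1}=W_{\ell+1}\phi(z_\ell)+b_{\ell+1}.$$
Hidden layers have width $M$, and all parameters lie in $[-B,B]$. The number of parameters is $N$, with $N\asymp M^2$ for $L\ge3$. Set
$$G=MB,\qquad \Lambda_\ell=BG^{\ell-1},\qquad \Lambda=\Lambda_{L-1},\qquad K=\max\{1,\Lambda/G\}.$$
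Up to constants, $\Lambda$ bounds the slopes in the last hidden layer and $K$ bounds those in the preceding layer.

**The activation assumptions.** Except for Proposition 6.1, we assume the following.

**Assumption 3.1.** The function $\phi$ is real analytic and $\phi(t)-\phi(-t)=t$. For some $c>0$ and every $m\ge0$, we have $|\phi^{(m)}(t)|\le C_me^{-c|t|}$ on $t\le0$.

It follows that $\phi(t)-t_+$ and all $\phi^{(m)}$ with $m\ge2$ decay exponentially in both directions. Hence
$$\Psi(t)=\phi(t+1)-\phi(t)$$
is a smooth step from $0$ to $1$.

**Examples.** GELU and SiLU have the form $tF(t)$, where $F(t)+F(-t)=1$ and $F$ decays exponentially at $-\infty$ with all its derivatives. Both satisfy the assumption, as does softplus, $\log(1+e^t)$.

## 4 Approximation Theory: The Exact Width–Norm Trade-off

Define the resolution
$$R=\min\Big\{\Lambda,\;\; M^{2/d},\;\; M^{1/d}K,\;\; (M\Lambda K^{d-1})^{1/(d+1)}\Big\}.\tag{1}$$

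**Theorem 4.1 (Width–norm trade-off).** Fix $L\ge2$, $d\ge1$ and $\beta>-\frac{L-2}{L-1}$. Let $B=M^\beta$ and $M\to\infty$.

1. For every $s>0$,
$$\sup_{f\in\mathcal F_s}\inf_{g\in\mathcal H}\|\mathbb Tg-f\|_{L^2}\ge R^{-s}M^{-o(1)}.$$
2. For every $s>5d/2$,
$$\sup_{f\in\mathcal F_s}\inf_{g\in\mathcal H}\|g-f\|_{L^\infty}\le R^{-s}M^{o(1)}.$$

Truncation cannot increase the error, so the bounds match in both norms. The condition on $\beta$ says that $\Lambda$ is a positive power of $M$. For smaller $\beta$, monotonicity in $B$ rules out every polynomial rate. The proof is in Appendix B.

**Remark 4.2 (Small weights).** At the usual initialization scale $B=M^{-1/2}$, the full resolution $M^{2/d}$ is attained exactly when $L\ge9$ for $d=1$, $L\ge6$ for $d=2$, and $L\ge5$ for $d\ge3$.

## 5 Learning Theory: Thresholds in Norm and Width

Let $x_1,\dots,x_n$ be independent and uniform on $\Omega$, with labels $y_i=f(x_i)$. A *minimizer* is a function $\hat g\in\mathcal H$ minimizing the training loss $\frac1n\sum_i(\mathbb Tg(x_i)-y_i)^2$. The risk that ERM guarantees is
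$$\mathcal R_n=\sup_{f\in\mathcal F_s}\mathbb E\sup_{\text{minimizers }\hat g}\|\mathbb T\hat g-f\|_{L^2}^2 .$$

**Theorem 5.1 (Critical weight bound).** Fix $L\ge2$ and $\gamma>0$.

1. Let $M=\lceil n^\mu\rceil$ with $\mu>0$, and let $B$ be as in Theorem 4.1. If $\Lambda\le n^{1/d-\gamma}$ and $s>5d/2$, then $\mathcal R_n=R^{-2s}n^{o(1)}$.
2. Suppose that $M\to\infty$ and $\Lambda\ge n^{1/d+\gamma}$. For every $s>0$ and all large $n$, there is $f_n\in\mathcal F_s$ for which, with probability at least $c_d>0$, some minimizer satisfies
$$\|\mathbb T\hat g-f_n\|_{L^2}^2\ge c_d/n,\qquad \|\mathbb T\hat g-f_n\|_{L^\infty}\ge1 .$$
If $N<n$, then almost surely on this event $\hat g$ is the only minimizer.

For width $M=\lceil n^\mu\rceil$, let
$$\alpha(\mu)=\sup_{\beta\in\mathbb R}\,\liminf_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}$$
be the best exponent obtainable by tuning $B=M^\beta$. Let $n^{\rho(\mu)}$ be the value of (1) at $M=n^\mu$ and $\Lambda=n^{1/d}$.

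**Corollary 5.2 (Critical width).** Let $s>5d/2$. If $2s\rho(\mu)\ge1$, then $\alpha(\mu)=2s\rho(\mu)$. Otherwise $\alpha(\mu)\le1$. In particular, $\alpha(\mu)=2s/d$ if and only if
$$\mu\ \ge\ \mu^*(L,d):=\begin{cases}1,&L\le d+2,\\[2pt] \max\Big\{\dfrac12,\ \dfrac{L+d-2}{d(L-d)}\Big\},&L>d+2.\end{cases}$$

At depth $7$, the critical exponent is not monotone in the dimension:

| $d$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $\mu^*(7,d)$ | $1$ | $7/10$ | $2/3$ | $3/4$ | $1$ |

Parameter counting suggests $\mu^*=1/2$. This is correct only when $d\ge3$ and $L\ge d+4+\frac4{d-2}$.

The estimator of Liu et al. has $L=7$, $B\ge n$ and $M\asymp n^{d/(4s+2d)}$. Theorem 5.1 applies with $N<n$, so no tie-breaking rule makes it optimal on exact labels when $s>d/2$. Allowing an exponentially small optimization error gives a stronger obstruction.

**Proposition 5.3 (Near-minimizers).** Let $L=7$ and $B\ge n$, with $M$ and $n$ sufficiently large. For $f=0$ and every sample, some $g\in\mathcal H$ has training loss at most $e^{-cn}$ and
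$$\|\mathbb Tg-f\|_{L^2}^2\gtrsim\min\{1,M^2/n\}.$$

At their width, this lower bound is $n^{-2s/(2s+d)}$. For such near-minimizers, removing the noise does not improve the exponent at all.

**Remark 5.4 (Derivatives).** In Theorem 5.1(1), suppose also that $R^{2s}\ge n^{1+c}$ for some $c>0$. For integers $0\le k<s$, the minimizers then satisfy
$$\mathbb E\|\hat g-f\|_{H^k}^2\le\Lambda^{2k}R^{-2s}n^{o(1)}.$$
When $\mu\ge\mu^*$, the exponent tends to $2(s-k)/d$ as $\Lambda$ approaches its critical power.

## 6 A Bottleneck for ReLU at Every Depth

**Proposition 6.1.** For ReLU, every $s>0$, every $n\ge2$, and arbitrary $L\ge2$, $M$ and $B$, we have $\mathcal R_n\ge c_d\,n^{-1-2/d}$.

The constant does not depend on the architecture. Thus the guarantee of ERM saturates by $s=1+d/2$, even if the depth grows with $n$. The proof is in Appendix D.

## 7 Proof Sketches

### 7.1 Proof Sketch of Theorem 4.1

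The first three terms of (1) count frequencies, parameters, and the degrees of freedom of the last hidden preactivations.

The fourth term is geometric. A neuron creates detail at scale $1/R$ only where its preactivation crosses zero with slope at least $R$. An energy estimate limits the area of this surface to about $\Lambda/R$. Along it, the preceding layer supplies $K^{d-1}$ degrees of freedom per unit area. This suggests
$$R^d\lesssim M\cdot(\Lambda/R)\cdot K^{d-1}.$$
Appendix B.1 turns the count into an entropy bound.

The construction attains the count. It folds the domain into $q^d$ cells, so that each neuron acts on one thin plate in every cell. A small perturbation of the preactivation sets the amplitude along the plates.

### 7.2 Proof Sketch of Theorem 5.1

Below the threshold, every network is nearly polynomial on cubes that contain many samples. Its training error therefore controls its population error.

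Above the threshold, a network can have a spike in an unsampled corner. We take its tail as the target. The spiked network fits the data exactly, and when $N<n$, analyticity prevents any other network from doing so.

## 8 Conclusions

For $s>5d/2$, the weight bound and the width determine when noiseless ERM can reach the optimal exponent. The slope bound $\Lambda$ must approach the inverse sample spacing from below, and the width must reach $n^{\mu^*}$.

The exponents are specific to a common entrywise bound on all layers. We have not determined the logarithmic factors, the trade-off for $s\le5d/2$, or the corresponding law for bounded activations. Above the threshold, it remains open whether exact minimizers can be as poor as the near-minimizers of Proposition 5.3.

# Appendix

## A Technical Preliminaries

**Lemma A.1 (Derivatives and energy).** Suppose that $G\ge1$. For $m\ge1$ and $0\le\ell<L$, every coordinate of $z_{\ell+1}$ satisfies
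$$\|D^mz_{\ell+1}\|_\infty\lesssim G\Lambda_\ell^m.\tag{2}$$
For every $S>0$, every hidden preactivation $z$ satisfies
$$\int_\Omega|\nabla z|^2\,\mathbf 1\{|z|\le S\}\,dx\lesssim S\Lambda.\tag{3}$$

*Proof.* The map $z_1$ is affine with coefficients at most $B=G\Lambda_0$. If (2) holds for $z_\ell$, then $\|D^mz_\ell\|_\infty\lesssim\Lambda_\ell^m$. All derivatives of $\phi$ of positive order are bounded, so the chain rule gives the same bound for $\phi(z_\ell)$. The next affine map costs a factor $G$. This proves (2).

Now restrict to an axis-parallel segment across $\Omega$, and put $V(z)=\|z'\|_\infty+\|z''\|_1$. Let $w\ge0$ be continuous and integrable, and let $W(t)=\int_{-\infty}^tw$. Integration by parts gives
$$\int w(z)(z')^2=\big[W(z)z'\big]_0^1-\int W(z)z''\le2\|w\|_1V(z).$$
Taking $w=|\phi''|$ shows that $V(\phi(z))\lesssim V(z)$. By induction, $V(z_\ell)\lesssim\Lambda_\ell$ coordinatewise.

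For (3), take $w\ge\mathbf 1_{[-S,S]}$ with $\|w\|_1\le4S$. Integrate over the parallel segments and sum over the $d$ directions. ∎

**Lemma A.2 (Affine inputs).** Let $M\ge4d+4$. After reserving at most half of each earlier layer, we can give each neuron in layer $\ell$ any affine function of $x$ with coefficients at most $c\Lambda_\ell$, where $c=c(d,L)>0$.

*Proof.* The case $\ell=1$ is immediate. Suppose that layer $\ell$ can receive coefficients up to $a$. Place in it $m=\lfloor M/(4d+4)\rfloor$ copies of each of $\phi(\pm ax_i)$ and $\phi(\pm a)$. Since $\phi(t)-\phi(-t)=t$, the next layer can receive coefficients up to $mBa\asymp Ga$. ∎

We also use *duplication*: $\lceil a/B\rceil$ copies of a neuron realize any outgoing weights of magnitude at most $a$. Unused neurons receive zero outgoing weights.

## B Approximation Theory: Proofs and Technical Details

Fix a small $\delta>0$ and put $T=\lceil M^\delta\rceil$. Write $X\preceq Y$ if $X\lesssim T^CY$, where $C$ depends only on $d$ and $L$.

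An error is *negligible* if, for any prescribed $r$, it can be made $O(M^{-r})$ by taking the polynomial degrees and difference orders below sufficiently large. These orders are independent of $M$. They affect constant factors, but not $C$.

Networks in $\mathcal H$ have values of size $M^{O(1)}$. They are $M^{O(1)}$-Lipschitz in their inputs, parameters and intermediate values. Negligible errors therefore remain negligible as they propagate. Note also that $G=(M\Lambda)^{1/(L-1)}$ is a positive power of $M$.

### B.1 Proof of Theorem 4.1 (Lower Bound)

**Lemma B.1 (Entropy).** For every fixed $r$, the logarithm of the $M^{-r}$-covering number of $\mathcal H$ in the uniform norm is $\preceq R^d$.

*Proof.* A polynomial of bounded degree and size $M^{O(1)}$ on a cube can be specified to negligible error with $O(\log M)$ bits. We give one encoding for each term of (1).

**First term.** By (2), $g$ is negligibly close to its Taylor polynomials on a grid of side $\asymp1/(T\Lambda)$. Recording them takes $\preceq\Lambda^d$ bits.

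**Second term.** Rounding the parameters takes $O(M^2\log M)$ bits.

**Third term.** Partition $\Omega$ into cubes $Q$ of side $h\asymp1/(TK)$. By (2), each preactivation $z$ in the last hidden layer is negligibly close in $C^1(Q)$ to a polynomial $p$ of bounded degree. Recording these polynomials and the output parameters takes $\preceq MK^d$ bits.

**Fourth term, $d\ge2$.** Call this term $R_4$. If $R_4<K$, then $R_4^2>M\Lambda$. In that case $R_4\ge\min\{M^{2/d},\Lambda\}$, and there is nothing more to prove.

Otherwise, put $S=TR_4/K\ge T$. Assign each pair $(z,Q)$ from the third encoding to the first applicable type.

- **(a)** $\sup_Q|z|\le2S$. Markov's inequality and the chain rule give $\|D^m\phi(p)\|_{L^\infty(Q)}\lesssim(S/h)^m$. So $\phi(z)$ is negligibly close to polynomials on subcubes of side $h/\lceil TS\rceil$.
- **(b)** $\inf_Q|z|\ge S$. Then $\phi(z)$ is negligibly close to either $p$ or $0$ throughout $Q$.
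- **(c)** Neither condition holds.

All contributions of types (a) and (b), together with the output bias, combine into one piecewise polynomial on a fixed grid. The grid has $O((TS/h)^d)\preceq R_4^d$ cells.

For a pair of type (c), choose $i\ge1$ with $\sup_Q|z|\in(2^iS,2^{i+1}S]$. The oscillation of $z$ on $Q$ is at least $2^{i-1}S$. Equivalence of norms for polynomials of bounded degree gives
$$\int_Q|\nabla z|^2\gtrsim(2^iS)^2h^{d-2}.$$
By (3) at level $2^{i+1}S$, each $z$ has $O(\Lambda h^{2-d}/(2^iS))$ such cubes. Summing over $i$ and over the neurons bounds the number of type (c) pairs by
$$O(M\Lambda h^{2-d}/S)\preceq M\Lambda K^{d-1}/R_4=R_4^d.$$
For each such pair, record $Q$, $p$ and the output weight. The total is $\preceq R_4^d$ bits.

**Fourth term, $d=1$.** Call a closed interval *quiet* if each hidden preactivation, in every layer, satisfies either $|z|\le2T$ throughout or $|z|\ge T$ throughout. Cover $[0,1]$ from left to right by maximal quiet intervals $I_1,\dots,I_J$ with disjoint interiors.

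By maximality and continuity, on each $I_j$ with $j<J$, some $|z|$ takes both values $T$ and $2T$. In particular, the procedure terminates. Cauchy–Schwarz gives
$$\int_{I_j}(z')^2\mathbf 1\{|z|\le2T\}\ge T^2/|I_j|.$$
Summing and applying (3) to all hidden neurons yields
$$T^2(J-1)^2\le T^2\sum_{j<J}|I_j|^{-1}\lesssim MT\Lambda.$$
Hence $J\lesssim\sqrt{M\Lambda}$.

Suppose that the preactivations of one layer are negligibly close to polynomials on a quiet interval. By the arguments for (a) and (b) with $S=T$, the next layer has the same property on each of $T^2$ equal subintervals. The first layer is affine, and subintervals of quiet intervals are quiet. So $g$ is negligibly close to a piecewise polynomial with at most $JT^{2L}$ pieces.

Since $g$ is $M^{O(1)}$-Lipschitz, it suffices to encode it on a polynomially fine grid. For each piece that meets the grid, record its first and last grid points and the polynomial between them. This takes $\preceq\sqrt{M\Lambda}$ bits. ∎

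*Proof of Theorem 4.1(1).* The $L^2$ entropy of $\mathcal F_s$ at small radius $\epsilon$ is $\gtrsim\epsilon^{-d/s}$. This classical bound follows by applying the Varshamov–Gilbert lemma to signed sums of $\asymp\epsilon^{-d/s}$ disjoint bumps.

Suppose that $\mathbb T\mathcal H$ approximates $\mathcal F_s$ within a small $\epsilon$. Truncation does not increase covering numbers, so Lemma B.1 gives
$$(\epsilon+M^{-r})^{-d/s}\preceq R^d.$$
Take $r>2s/d+1$ and let $\delta$ be arbitrarily small. ∎

### B.2 Approximation of Plane Waves

Let $\psi$ be either $\Psi(\cdot+1)-\Psi$ or $\Psi'$. Both are Schwartz functions with integral $1$. Write $\hat\psi(\nu)=\int\psi(t)e^{-\mathrm i\nu t}dt$, and fix $c_0>0$ such that $|\hat\psi|\ge1/2$ on $[-c_0,c_0]$ in both cases. Poisson summation gives
$$\frac1T\sum_{j\in\mathbb Z}e^{\mathrm i\nu j/T}\psi(u-j/T)=\sum_{m\in\mathbb Z}\hat\psi(\nu+2\pi Tm)\,e^{\mathrm i(\nu+2\pi Tm)u}.$$
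For $|\nu|\le c_0$, the terms with $m\ne0$ have negligible sum. Thus, for $|u|\le U$ and up to negligible error,
$$e^{\mathrm i\nu u}=\sum_{|j|\le T(U+T)}\gamma_j(\nu)\,\psi(u-j/T),\qquad|\gamma_j(\nu)|\le1.\tag{4}$$

**Lemma B.2 (Dictionary).** Let $1\le k_1,\dots,k_d\le M^{O(1)}$. There is a set of $\preceq\prod_ik_i$ neurons $\phi(w\cdot x+b)$, with $|w|,|b|\preceq\max_ik_i$, that has the following property.

For every $\xi\in\prod_i[-k_i,k_i]$, the function $e^{\mathrm i\xi\cdot x}$ is negligibly close on $\Omega$ to a complex linear combination of these neurons. The combination has $\preceq1+|\xi|$ terms, with coefficients $\preceq1$.

*Proof.* Let $a\ge1$ be the least power of two with $\|\xi\|_\infty\le a$. Write $\xi=t\omega$ with $0\le t\le1$ and $\|\omega\|_\infty=a$. Then $|\omega_i|\le2k_i$ for all $i$. In particular, $\omega$ lies on a face $\{\omega_i=\pm a\}$ with $a\le2k_i$.

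Apply local Lagrange interpolation in the other coordinates of $\omega$, on the grid $T^{-1}\mathbb Z$. Up to negligible error, this writes $e^{\mathrm it\omega\cdot x}$ as a bounded combination of $O(1)$ functions $e^{\mathrm it\omega'\cdot x}$ with grid directions $\omega'$.

Apply (4) to each, with $\psi=\Psi(\cdot+1)-\Psi$, $u=\omega'\cdot x/c_0$ and $\nu=c_0t$. This uses $\preceq a$ neurons per direction, and these neurons do not depend on $t$.

Each face requires $\preceq\prod_{i'\ne i}k_{i'}$ directions, and hence $\preceq\prod_{i'}k_{i'}$ neurons. There are $O(\log M)$ faces in total. ∎

### B.3 Proof of Theorem 4.1 (Upper Bound)

Let $P=M^\eta$, and reduce the budgets to
$$M'=M/P,\qquad\Lambda'=\Lambda/P,\qquad K'=\max\{1,K/P\}.$$
Define $R'$ from these by (1), so that $R'\ge R/P^2$. Choose $\eta>0$ small enough that
$$R'\to\infty,\qquad P\le G,\qquad (M')^{1/2-s/d}\le M^{-2}/P.\tag{5}$$
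The last inequality is possible because $s>5d/2$. Next choose $\delta$ so small that each bound $X\preceq Y/P$ below implies $X=o(Y)$. Since $\eta$ can be arbitrarily small, it suffices to achieve error $O((R')^{-s})$.

Extend $f$ to a $2\pi$-periodic function of comparable Sobolev norm. By Jackson's theorem, its de la Vallée Poussin mean
$$\sum_{\xi\in\mathbb Z^d,\ \|\xi\|_\infty\le R'}a_\xi e^{\mathrm i\xi\cdot x}$$
has uniform error $O((R')^{-s})$. Parseval's identity and Cauchy–Schwarz on dyadic shells give
$$\sum_{\|\xi\|_\infty>t}|a_\xi|\lesssim t^{d/2-s}\quad(t\ge1),\qquad\sum_\xi(1+|\xi|)|a_\xi|\lesssim1.\tag{6}$$
We take real parts throughout.

**Step 1: Low frequencies.** Apply Lemma B.2 to the frequencies with $\|\xi\|_\infty\le\min\{R',(M')^{1/d}\}$. This requires $\preceq M'$ neurons with inner coefficients $\preceq\Lambda'$. Lemma A.2 places them in the last hidden layer.

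By (6), their outer coefficients have absolute sum $\preceq1$. After duplication, the number of neurons is $\preceq M'+1/B\le2M/P$, which is $o(M)$.

This finishes the proof if $R'\le(M')^{1/d}$. Otherwise $K'>1$, so $L\ge3$, $K=\Lambda_{L-2}$ and $K'=K/P$. Let $f_{\rm hi}$ be the sum over the remaining frequencies. By (5) and (6), their coefficients satisfy
$$\sum|a_\xi|\lesssim M^{-2}/P.\tag{7}$$

**Step 2: Choice of scales.** We claim that there are real numbers $q,k$ with
$$1\le q\le k\le\min\{K',R'\},\qquad qR'\le\Lambda',\qquad qk^{d-1}=(R')^d/M'\le M'.\tag{8}$$
The last inequality follows from the second term of (1). At $q=k=1$, the product $qk^{d-1}$ is below $(R')^d/M'$.

Now take $k=\min\{K',R'\}$ and $q=\min\{k,\Lambda'/R'\}$. We check that the product is at least $(R')^d/M'$.

- If $k=K'$, this follows from the third and fourth terms of (1).
- If $k=R'$, it suffices that $(R')^2\le M'\Lambda'$. For $d=1$, this is the fourth term. For $d\ge2$, it follows from $R'\le M'$ and $R'\le\Lambda'$.

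The intermediate value theorem, applied on the segment between the two choices, proves (8).

**Step 3: Expansion into plates.** Choose a non-negative $\chi\in C_c^\infty(0,1)$ whose translates by $\frac12\mathbb Z$ sum to one. Put $X(t)=\prod_i\chi(t_i)$. The functions $X(qx-m)$, for $m\in\frac12\mathbb Z^d$, form a partition of unity.

For $v\in\{0,\frac12,1,\frac32\}^d$, define the folded coordinates
$$y_v(x)=\big(q^{-1}\operatorname{dist}(qx_i-v_i,\,2\mathbb Z)\big)_{i\le d}.$$
If $m\in v+2\mathbb Z^d$, then $y_v(x)=x-m/q$ on the support of $X(qx-m)$.

For each frequency $\xi$ of $f_{\rm hi}$, choose $i$ maximizing $|\xi_i|$. Set $\omega_i=1$, and obtain the other coordinates of $\omega$ by rounding those of $\xi/\xi_i$ toward zero in $(k/R')\mathbb Z$. Then
$$\xi=\xi_i\omega+\zeta,\qquad\zeta_i=0,\qquad\|\zeta\|_\infty\le k.$$
There are $O((R'/k)^{d-1})$ possible pairs $(i,\omega)$.

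Put $u_{v,\omega}=R'\,\omega\cdot y_v/c_0$, so that $|u_{v,\omega}|\lesssim R'/q$. On the support of $X(qx-m)$,
$$e^{\mathrm i\xi\cdot x}=e^{\mathrm i\xi_i\omega\cdot m/q}\,e^{\mathrm i\zeta\cdot x}\,e^{\mathrm i(c_0\xi_i/R')u_{v,\omega}(x)}.$$
Expand the last factor by (4), now with $\psi=\Psi'$. Up to negligible error,
$$f_{\rm hi}(x)=\sum_{v,i,\omega,j}\Psi'\big(u_{v,\omega}(x)-j/T\big)\,A_{v,i,\omega,j}(x),\tag{9}$$
where
$$A_{v,i,\omega,j}(x)=\operatorname{Re}\sum_{\xi\text{ assigned to }(i,\omega)}a_\xi\,\gamma_j(c_0\xi_i/R')\,e^{\mathrm i\zeta\cdot x}\sum_{m\in v+2\mathbb Z^d}e^{\mathrm i\xi_i\omega\cdot m/q}X(qx-m).$$
By (8), the number of terms in (9) is $\preceq(R'/k)^{d-1}(R'/q)=M'$.

**Step 4: The amplitudes share a small dictionary.** For every $\vartheta\in\mathbb R^d$, Poisson summation gives
$$\sum_{m\in v+2\mathbb Z^d}e^{\mathrm i\vartheta\cdot m}X(qx-m)=2^{-d}\sum_{p\in\mathbb Z^d}e^{-\mathrm i\pi p\cdot v}\hat X(\vartheta+\pi p)\,e^{\mathrm iq(\vartheta+\pi p)\cdot x}.$$
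The coefficients are absolutely summable, uniformly in $\vartheta$. The terms with $\|\vartheta+\pi p\|_\infty>T$ have negligible sum.

Each amplitude $A$ is therefore negligibly close to a combination of plane waves. Their frequencies are at most $Tq$ in coordinate $i$ and at most $2Tk$ in the others. By (7), their coefficients have absolute sum $O(M^{-2}/P)$.

Apply Lemma B.2 once for each $i$. The $d$ dictionaries contain $\preceq qk^{d-1}\le M'$ neurons, with inner coefficients $\preceq k\le K/P$. By Lemma A.2, they fit in layer $L-2$. Every amplitude is negligibly close to a combination of these neurons with coefficients $o(M^{-2})$.

**Step 5: The folds.** On $\Omega$, each coordinate of $y_v$ is an affine function plus $O(q)$ terms $\pm2(x_i-b)_+$. Replace each $(x_i-b)_+$ by $\phi(\kappa(x_i-b))/\kappa$, where $\kappa=cK$, and place these neurons in layer $L-2$.

Wherever an amplitude with index $v$ is nonzero, the distance to the kinks of $y_v$ is $\gtrsim1/q$. Since $\kappa/q\gtrsim P$, the replacement changes (9) negligibly.

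The new neurons enter $u_{v,\omega}$ with weights $O(R'/K)$. Using $KB=\Lambda/M$ and (8), their number after duplication is
$$O\Big(q+\frac{qR'}{KB}\Big)=O\Big(q+M\frac{qR'}{\Lambda}\Big)=O(M/P).$$
The remaining affine parts and the shifts $j/T$ have coefficients $\preceq R'\le\Lambda/P$. Lemma A.2 supplies them.

**Step 6: The products.** For a large fixed integer $m$, choose $w_0,\dots,w_m$ with $\sum_pw_pp^e=\mathbf 1\{e=1\}$ for $0\le e\le m$. Taylor's theorem gives, uniformly in $u$,
$$\frac1M\sum_{p=0}^mw_p\Psi(u+pMA)=\Psi'(u)A+O\big(M^{-1}|MA|^{m+1}\big).$$
The error is negligible because $|MA|\lesssim1/M$.

Each term of (9) thus requires $O(1)$ neurons in the last hidden layer. Their outer weights are $O(1/M)$, and their weights on the dictionary are $o(1/M)$. Both are at most $B=G/M$ for large $M$.

Apart from the neurons reserved in Lemma A.2, each layer uses $o(M)$ neurons. The network therefore belongs to $\mathcal H$ and has error $O((R')^{-s})$. ∎

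## C Learning Theory: Proofs and Technical Details

### C.1 Proof of Theorem 5.1 (Below the Threshold)

The lower bound on $\mathcal R_n$ is Theorem 4.1(1). For the upper bound, choose $g_0\in\mathcal H$ with $\|g_0-f\|_\infty\le\epsilon=R^{-s}n^{o(1)}$. Let $\hat g$ be any minimizer, and put $u=\hat g-g_0$.

Partition $\Omega$ into cubes $Q$ of side $h\asymp n^{-1/d+\gamma/2}$. Then $h\Lambda\lesssim n^{-\gamma/2}$. Given any $r$, estimate (2) provides polynomials $p_Q$ of a fixed degree with $\sup_Q|u-p_Q|\le n^{-r}$.

Split each $Q$ into a sufficiently large fixed number of equal subcubes. By Markov's inequality, $|p_Q|\ge\frac12\sup_Q|p_Q|$ throughout one of them.

Let $E$ be the event that every subcube contains at least half its expected number of samples. Chernoff's bound gives $\mathbb P(E^c)\lesssim n\exp(-cn^{d\gamma/2})$. On $E$,
$$\sum_Q|Q|\min\{1,\sup_Q|u|\}^2\lesssim\frac1n\sum_i\min\{1,|u(x_i)|\}^2+n^{-2r}.\tag{10}$$

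Since $|f|\le1$, we have pointwise
$$\min\{1,|\hat g-f|\}\le|\mathbb T\hat g-f|\le3\min\{1,|\hat g-f|\}.$$
The training loss of $\hat g$ is at most that of $g_0$, and hence at most $\epsilon^2$. So the right side of (10) is $O(\epsilon^2+n^{-2r})$. It follows that $\|\mathbb T\hat g-f\|_{L^2}^2\lesssim\epsilon^2+n^{-2r}$ on $E$, simultaneously for all minimizers.

Outside $E$, the squared error is at most $9$. Taking $r$ large completes the proof. ∎

*Proof of Remark 5.4.* Here $\epsilon^2=o(1/n)=o(|Q|)$. By (10), $\|u\|_\infty<1$ on $E$, so $\|\hat g-f\|_{L^2}\lesssim\epsilon$ without truncation.

Let $f_\Lambda$ be the de la Vallée Poussin mean of degree at most $\Lambda$. It satisfies $\|f-f_\Lambda\|_{H^k}\lesssim\Lambda^{k-s}$. By (2) and Bernstein's inequality, $\|\hat g-f_\Lambda\|_{H^m}\lesssim G\Lambda^m$. Interpolation between $L^2$ and $H^m$ gives
$$\|\hat g-f_\Lambda\|_{H^k}\lesssim(\epsilon+\Lambda^{-s})^{1-k/m}G^{k/m}\Lambda^k.$$
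Now use $R\le\Lambda$ and take $m$ arbitrarily large. The event $E^c$ contributes negligibly because all these norms are $n^{O(1)}$. ∎

### C.2 Proof of Theorem 5.1 (Above the Threshold)

The following is a fixed-target version of the argument of Sontag (2002).

**Lemma C.1.** Fix $g_0\in\mathcal H$ and suppose that $N<n$. For almost every sample, $g_0$ is the only function in $\mathcal H$ taking the values $g_0(x_1),\dots,g_0(x_n)$.

*Proof.* The function $u(\theta,x)=g_\theta(x)-g_0(x)$ is real analytic. Suppose that $u(\theta,\cdot)\not\equiv0$ vanishes at every $x_i$. Each zero has finite order, so there are multi-indices $\alpha_i$ with
$$D_x^{\alpha_i}u(\theta,x_i)=0,\qquad\nabla_xD_x^{\alpha_i}u(\theta,x_i)\ne0\qquad(1\le i\le n).$$
For fixed multi-indices, the $n$ equations have independent gradients, since they involve different $x_i$. They define a submanifold of $\mathbb R^N\times\mathbb R^{nd}$ of dimension $N+nd-n<nd$. Its projection onto the sample coordinates has measure zero. There are only countably many choices of multi-indices. ∎

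*Proof of Theorem 5.1(2).* Put $t=x\cdot(1,\dots,1)$, $h=n^{-1/d}$ and $a=n^{\gamma/2}$. Define
$$g_0(x)=2\Psi\big(a(1-t/h)\big).$$
The inner coefficients are $o(\Lambda)$. The outer coefficients require at most $2+4M/G$ neurons after duplication, and $G\to\infty$. Thus $g_0\in\mathcal H$ for large $n$, by Lemma A.2.

Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Set
$$f_n(x)=g_0(x)\chi_0(t/h).$$
On $t\ge2h$, each fixed derivative of $g_0$ is $O(n^{O(1)}e^{-ca})$. Hence $f_n\in\mathcal F_s$ for large $n$.

The corner $\{t<3h\}$ has volume $3^d/(d!\,n)$. With probability bounded below, it contains no sample. On that event, $g_0$ has zero training loss and is a minimizer. On $\{t\le h/2\}$ we have $f_n=0$ and $g_0\ge1$, which proves both error bounds.

On the same event, every minimizer has zero loss. Since $|y_i|<2$, it agrees with $g_0$ on the sample before truncation. If $N<n$, Lemma C.1 shows that it equals $g_0$ almost surely. ∎

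### C.3 Proof of Corollary 5.2

Write $\Lambda\asymp n^\lambda$. If $\lambda>1/d$, the risk exponent is at most $1$ by Theorem 5.1(2).

If $\lambda\le1/d$, it is at most $2s\rho(\mu)$, by Theorem 4.1(1) and monotonicity in $B$. Theorem 5.1(1) approaches this value as $\lambda\uparrow1/d$. This proves the first two assertions.

It remains to decide when $R=\Lambda$ at $\Lambda^d=n$. Since $K\ge1$, formula (1) reduces this condition to
$$M^2\ge n\qquad\text{and}\qquad MK^{d-1}\ge n.$$
The second inequality holds exactly when $M\ge n$ or $M\ge\Lambda G^{d-1}$. Substituting $G=(M\Lambda)^{1/(L-1)}$ turns the latter into
$$\mu\,d\,(L-d)\ge L+d-2.$$
This has no solution $\mu\in(0,1)$ when $L\le d+2$. When $L>d+2$, its least solution is at most $1$. Combining it with $\mu\ge1/2$ gives the stated formula. ∎

### C.4 Proof of Proposition 5.3

Let $t$ denote the first input coordinate, and divide $[0,1]$ into $2n$ equal intervals. At least $n$ of them contain no sampled value of $t$.

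Take an integer $m\asymp\min\{M,\sqrt n\}$ with $8m\le M$ and $m(m+1)\le n$. Choose centers of empty intervals, ordered as
$$t_{1,1}<\dots<t_{1,m}<u_1<t_{2,1}<\dots<t_{2,m}<u_2<\dots<t_{m,m}.$$
Every sampled value is at distance at least $1/(4n)$ from these centers.

In layer $5$, form
$$\sigma_i(t)=\phi\big(n^4(t-u_i)+n^2\big)-\phi\big(n^4(t-u_i)\big).$$
Lemma A.2 permits this because $\Lambda_5\ge n^5$. When $|t-u_i|\ge1/(4n)$, we have $\sigma_i(t)=n^2\mathbf 1\{t>u_i\}+O(e^{-cn})$.

Using layer $6$ and the output layer, set
$$\tilde z_j=n^2(t-t_{1,j})-\sum_{i<m}(t_{i+1,j}-t_{i,j})\sigma_i(t),\qquad g=\sum_{j\le m}\big[\Psi(\tilde z_j+n/8)-\Psi(\tilde z_j-n/8)\big].$$
Then $g\in\mathcal H$.

Put $u_0=-\infty$ and $u_m=\infty$. For $t\in(u_{i-1},u_i)$ at distance at least $1/(4n)$ from both endpoints, $\tilde z_j=n^2(t-t_{i,j})+o(1)$. Thus $|\tilde z_j|\ge n/4-o(1)$ at every sample, and the training loss is at most $e^{-cn}$ for some $c>0$.

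Within distance $1/(16n)$ of any $t_{i,j}$, we have $g=1+o(1)$. These slabs have total volume $m^2/(8n)$, which proves the claim. ∎

## D Proof of Proposition 6.1

Every ReLU network in the class has slope at most $BG^{L-1}$ in each coordinate, and so does its truncation.

If $BG^{L-1}\le1/4$, take $f$ to be half the first coordinate, which belongs to $\mathcal F_s$. For every network $g$, the difference $f-\mathbb Tg$ has slope at least $1/4$ in that coordinate. Its squared $L^2$ norm is therefore at least $1/192$.

Otherwise, put $h=n^{-1/d}$ and $t=x\cdot(1,\dots,1)$. Fill the first layer with copies of $(B(h-t))_+$, give all later hidden layers weights $B$ and zero biases, and scale down the output weights as needed. This realizes $g=\frac14(h-t)_+$.

With probability $(1-1/(d!\,n))^n\ge1/4$, the corner $\{t<h\}$ contains no sample. Then $g$ is a minimizer for $f=0$, and
$$\|\mathbb Tg-f\|_{L^2}^2\asymp h^{d+2}=n^{-1-2/d}.$$
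The constants depend only on $d$. ∎
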